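# Variational excess risk bounds for state space models that do not forget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational autoencoders (VAEs) for general state space models, trained on $n\ge1$ independent sequences of length $N$. The known oracle inequality for this problem requires the filter and the variational kernels to forget their initial conditions. Its constants are polynomial in the forgetting time, which can be exponential in the latent dimension, or infinite. We prove an oracle inequality that requires no forgetting. Up to a logarithm, its remainder is $d\tau B/n$, where $d$ is the number of parameters, $\tau\le N$ is a mixing time of the data, and $B$ is the size of the one-step log-densities. Doeblin constants therefore enter only through their logarithm, the bound is linear in the latent dimension for Gaussian models, and one trajectory suffices. This remainder is optimal up to logarithmic factors. When the encoder is recurrent and does not forget, we show that every estimator may have a risk of order $N/n$, and that a few resets of the trained encoder restore the optimal rate. The main tool is a Bernstein inequality for almost additive functionals whose variance term is proportional to the mean.

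## 1 Introduction

Deep state space models describe a time series through a hidden Markov chain whose dynamics and emissions are given by neural networks. Their likelihood is intractable, so they are trained as VAEs: the model (the decoder) and an approximation of its smoothing distribution (the encoder) jointly maximize the evidence lower bound (ELBO).

Campbell et al. (2021) introduced encoders that factorize backward in time, and Chagneux et al. (2022) bounded their smoothing error. Building on Tang and Yang (2021), Gassiat and Le Corff (2023) proved an oracle inequality for the trained pair, with a remainder of order $dN^3/n$. They assume that all transition kernels and all variational kernels are strongly mixing, and they ask whether this can be weakened.

Forgetting plays the same role in the theory of maximum likelihood. The oracle inequality of Lehéricy (2021) for misspecified hidden Markov models keeps the transition probabilities within logarithmic factors of uniform, and assumes that the true predictive densities forget exponentially fast. Douc and Moulines (2012) use local Doeblin conditions to prove consistency.

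The results that avoid forgetting give weaker conclusions. Leroux (1992) and Douc et al. (2011) prove consistency without rates. Aubert et al. (2024) control a random loss evaluated along the training trajectory. Foster et al. (2024) and Shekhtman et al. (2025) work in Hellinger distance and need many trajectories. For the Kullback–Leibler risk of general autoregressive models, Xu et al. (2026) obtain a remainder linear in $N$ and show that it cannot be improved in that generality.

Arguments based on forgetting write the criterion as a sum of terms that depend weakly on remote observations, and pay for the length of this memory. That length is out of control in the models for which VAEs are used. Doeblin constants are typically exponentially small in the latent dimension. A class of neural networks contains metastable dynamics, whatever the data are. Recurrent encoders are designed to remember. Even an ergodic finite chain can have a filter that never forgets (Kaijser, 1975).

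This paper shows that forgetting is not needed.

- We prove a uniform relative deviation bound, and hence an oracle inequality, with no minorization, drift or stability condition on the decoders, see Theorem 3.1. The data may be misspecified and nonstationary, and $n=1$ is allowed.
- For the usual VAE estimator, the decoder attains this bound whatever the size and the memory of the encoder. A recurrent encoder attains it after a few resets, see Corollary 3.2.
- We show that the remainder is optimal up to logarithms and that the resets are necessary, see Proposition 3.3.
- We apply the results to arbitrary finite-state models and to nonlinear Gaussian models in high dimension. In both cases they also cover maximum likelihood.

The proof starts from the fact that cutting a sequence in two changes the optimized ELBO by a bounded amount, however long the memory is. For likelihoods, such inequalities go back to Leroux (1992) and are known as decoupling inequalities (Barnfield et al., 2024). Almost additive functionals of random walks are studied by Mathieu and Sisto (2020). Almost additivity alone gives fluctuations of order $\sqrt N$, which is too large for an oracle inequality with a fast rate. The new step is Theorem A.1: for an almost additive log-likelihood ratio, the fluctuations are governed by the square root of its *mean*.

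Section 2 describes the models and the estimators. Section 3 contains the assumptions, the results and the applications, and Section 4 discusses their scope. The remaining proofs are in Appendices A to D.

## 2 State space model and variational estimation

Let $\mathsf X$ and $\mathsf Y$ be standard Borel spaces with reference probability measures $\mu$ and $\nu$. Time runs from $0$ to $T\ge1$, and $N=T+1$. A decoder $\theta\in\Theta\subset[-1,1]^{d_\theta}$ has an initial density $\zeta_\theta$, a transition density $m_\theta$ and an emission density $y\mapsto g_\theta^y(x)$. On an integer interval $I=[a,b]$, its joint density is
$$p_\theta(x_I,y_I)=\zeta_\theta(x_a)g_\theta^{y_a}(x_a)\prod_{t=a+1}^b m_\theta(x_{t-1},x_t)g_\theta^{y_t}(x_t).$$
For a law $Q$ on $\mathsf X^I$, define
$$\mathrm{ELBO}_I(\theta,Q,y)=\mathbb E_Q[\log p_\theta(X_I,y_I)]-\mathrm{KL}(Q\|\mu^{\otimes I})\le\log p_\theta(y_I).\tag{1}$$
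We omit $I$ when $I=[0,T]$. We write $P_\theta$ for the law of the observations and $\Pi_\theta^y$ for the smoothing distribution.

We observe independent copies $Y^1,\dots,Y^n$ of $Y=Y_{0:T}$, which has law $P_{\mathcal D}$ and density $p_{\mathcal D}$. An encoder $\varphi\in\Phi$ maps $y$ to a law $Q_\varphi^y$ on $\mathsf X^N$. As in Gassiat and Le Corff (2023), the risk is
$$\mathsf R(\theta,\varphi)=\mathbb E\big[\log p_{\mathcal D}(Y)-\mathrm{ELBO}(\theta,Q_\varphi^Y,Y)\big]=\mathrm{KL}(P_{\mathcal D}\|P_\theta)+\mathbb E\,\mathrm{KL}(Q_\varphi^Y\|\Pi_\theta^Y).$$
This is a risk for the whole sequence; the risk per observation is $\mathsf R/N$. Let $\mathsf E_T=\inf\mathsf R$. For every risk, a hat denotes the version in which $\log p_{\mathcal D}$ minus the criterion is averaged over $Y^1,\dots,Y^n$. The *VAE estimator* $(\hat\theta,\hat\varphi)$ minimizes $\widehat{\mathsf R}$, that is, it maximizes the ELBO. We assume that suprema and estimators are measurable and that minimizers exist.

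Fix a measurable $V:\mathsf X\to[0,\infty)$ and a number $B$ with $\mu(V^2)\le B^2$. A law $\eta$ on $\mathsf X$ is *admissible* if $\eta(V^2)\le B^2$. A law on $\mathsf X^I$ is admissible if its one-time marginals are. We consider two kinds of variational approximation.

**Families optimized for each sequence.** A *closed family* $\mathcal Q$ consists of sets $\mathcal Q_I$ of admissible laws on $\mathsf X^I$ that contain $\mu^{\otimes I}$. It must be closed under taking marginals on subintervals and products over adjacent intervals. Examples are all admissible laws, and the admissible mean-field or Markov laws. Set
$$A_I^\theta(y)=\sup_{Q\in\mathcal Q_I}\mathrm{ELBO}_I(\theta,Q,y),\qquad \mathsf R_{\mathcal Q}(\theta)=\mathbb E[\log p_{\mathcal D}(Y)-A^\theta(Y)].\tag{2}$$
If $V\le B$ and $\mathcal Q$ contains all laws, then $A^\theta$ is the log-likelihood.

**Recurrent backward encoders.** Let $\Phi\subset[-1,1]^{d_\varphi}$. On $I=[a,b]$, the encoder starts from a fixed memory $s_{a-1}=s_\star$ and computes $s_t=u_\varphi(s_{t-1},y_t)$. It then draws $X_b,\dots,X_a$ in this order, with
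$$X_t\sim q_\varphi(s_t,X_{t+1},x)\,\mu(\mathrm dx).$$
Here $X_{b+1}=\partial$ is an extra point, and $V(\partial)=0$.

A *memory reset* at time $t$ overwrites $s_t$ with a chosen value, from which the recursion continues. A *sampling reset* at time $t$ draws $X_t$ from a chosen admissible law, independently of $X_{t+1:b}$. A schedule $r$ of $|r|$ resets produces a law $Q^y_{\varphi,r}$, which still factorizes backward. For a price $\lambda\ge0$, set
$$A_I^{\theta,\varphi}(y)=\sup_r\big\{\mathrm{ELBO}_I(\theta,Q^y_{\varphi,r},y)-\lambda|r|\big\}.\tag{3}$$
The corresponding risk is
$$\mathsf R_\lambda(\theta,\varphi)=\mathbb E[\log p_{\mathcal D}(Y)-A^{\theta,\varphi}(Y)]=\mathrm{KL}(P_{\mathcal D}\|P_\theta)+\mathbb E\inf_r\big\{\mathrm{KL}(Q^Y_{\varphi,r}\|\Pi_\theta^Y)+\lambda|r|\big\}.$$
It controls the decoder error, the variational gap and the number of resets together. The schedule in (3) is selected with the ELBO alone. This is a sparse form of semi-amortized inference (Kim et al., 2018), with a price per switch as in Herbster and Warmuth (1998).

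## 3 Main results

### 3.1 Notations

The letter $C$ denotes a numerical constant whose value may change. Parameters are compared in the supremum norm $\|\cdot\|$. We write $\|\cdot\|_2$ for the $\mathrm L^2$ norm, $\|Q-Q'\|_1$ for the total mass of $|Q-Q'|$, and $z_-=\max(-z,0)$.

The coefficient $\beta(j)$ is the largest difference, over times $t$ and events, between the law of $(Y_{0:t},Y_{t+j:T})$ and the product of its two marginals. By convention $\beta(N)=0$.

### 3.2 Assumptions

Fix $\delta\in(0,1)$, let $\varepsilon=(\delta/(nN))^8$, and take $B\ge\log(1/\varepsilon)$. The assumptions involve a measurable $W:\mathsf Y\to[0,\infty)$ and a constant $\Lambda\ge1$.

**H1.** For all $\theta,x,x',y$,
$$|\log\zeta_\theta(x)|\le V(x),\qquad|\log m_\theta(x,x')|\le V(x)+V(x'),\qquad|\log g^y_\theta(x)|\le V(x)+W(y).$$
When $\theta$ is replaced by $\theta'$, each of these logarithms changes by at most $\Lambda\|\theta-\theta'\|$ times its bound.

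This is only a growth and continuity condition. The hidden chain may be metastable or transient.

**H2.** For all $t$, the conditional density of $Y_t$ given all other observations is at most $e^{W}$, and
$$\mathbb E[W(Y_t)^2]\le B^2,\qquad\mathbb P(W(Y_t)>B)\le\varepsilon.$$
The integer $\tau\in[1,N]$ satisfies $\beta(\tau)\le\varepsilon$.

One can always take $\tau=N$. For geometrically $\beta$-mixing data, $\tau=O(\log(nN/\delta))$. This includes every stationary state space model with a geometrically ergodic hidden chain, whether or not its filter is stable.

**H3.** For all $\varphi$ and $s$, the kernel $q_\varphi(s,\cdot,\cdot)$ maps admissible laws on $\mathsf X\cup\{\partial\}$ to admissible laws, and $|\log q_\varphi(s,x,x')|\le V(x)+V(x')$. If $s$ and $s'$ are obtained by running $u_\varphi$ and $u_{\varphi'}$ from the same memory on the same $j\in[0,N]$ observations, then
$$|\log q_\varphi(s,x,x')-\log q_{\varphi'}(s',x,x')|\le\Lambda\|\varphi-\varphi'\|\,(V(x)+V(x')).$$

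Only $\log\Lambda$ appears in the results, so $\Lambda$ may grow polynomially with $N$. This allows nonexpansive recursions, which can keep information forever. If the parameters are bit strings in $\{-1,1\}^d$, the continuity conditions in H1 and H3 hold automatically with $\Lambda=1$.

The last assumption says that the encoder forgets within $k$ steps. It is used only in Corollary 3.2(c).

**H4.** Either $k=N$, or the following holds for all $\varphi$, with $\varepsilon_0=1/(N^3B)$.

- If $s,s'$ are obtained by running $u_\varphi$ from two memories on the same $j\ge k$ observations, then $|\log q_\varphi(s,x,x')-\log q_\varphi(s',x,x')|\le\varepsilon_0(V(x)+V(x'))$.
- Any composition of $k$ kernels $q_\varphi(s_i,\cdot,\cdot)$ sends any two admissible laws within $\|\cdot\|_1$-distance $\varepsilon_0$ of each other.

### 3.3 Oracle inequalities and consequences

Let $d_*=d_\theta+d_\varphi$, and define
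$$\Delta(d,\lambda)=\frac{d\,(\tau B+\lambda)}{n}\log\frac{nNB\Lambda}{\delta}.$$

**Theorem 3.1.** *Assume H1 and H2, and consider one of two cases.*

*(i) $\mathcal Q$ is a closed family, $w=\theta$, $\mathsf R_\bullet=\mathsf R_{\mathcal Q}$ and $\Delta=\Delta(d_\theta,0)$.*

*(ii) H3 holds, $\lambda\ge0$, $w=(\theta,\varphi)$, $\mathsf R_\bullet=\mathsf R_\lambda$ and $\Delta=\Delta(d_*,\lambda)$.*

*For every $n\ge1$, with probability at least $1-3\delta$, for all $w$ and all $\gamma\in(0,1]$,*
$$|\widehat{\mathsf R}_\bullet(w)-\mathsf R_\bullet(w)|\le\gamma\,\mathsf R_\bullet(w)+C\Delta/\gamma.\tag{4}$$
*On the same event, every minimizer $\tilde w$ of $\widehat{\mathsf R}_\bullet$ satisfies*
$$\mathsf R_\bullet(\tilde w)\le(1+\gamma)\inf_w\mathsf R_\bullet(w)+C\Delta/\gamma.\tag{5}$$

*Proof.* In case (i), put $\lambda=0$. Let $d$ be the dimension of $w$, and define
$$F_I^w=\log p_{\mathcal D}(Y_I)-A_I^w(Y).$$
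By Proposition B.2, these families satisfy the assumptions of Theorem A.1 with $L=C(\tau B+\lambda)$ and a variable $\Xi$ that does not depend on $w$. The event $\mathcal G$ of that theorem is therefore the same for all $w$. With probability at least $1-2\delta$, it occurs for all $n$ trajectories and $\max_{i,t}W(Y^i_t)\le B$.

Choose a net $\mathcal W$ of the parameter set, of radius $\varrho=1/(n^2N^3B\Lambda)$ and with at most $(3/\varrho)^d$ points. Put $x=1+\log(2|\mathcal W|/\delta)$. For $w\in\mathcal W$, let $Z^{w,1},\dots,Z^{w,n}$ be the independent variables given by Theorem A.1. By Chernoff's bound and a union bound, with probability at least $1-\delta$, for all $w\in\mathcal W$,
$$\Big|\frac1n\sum_{i=1}^nZ^{w,i}\Big|\le C\sqrt{\frac{L(\mathsf R_\bullet(w)+L/n)x}{n}}+\frac{CLx}{n}\le\gamma\mathsf R_\bullet(w)+\frac{CLx}{\gamma n}.$$
On the first event, this average is within $CL/n$ of $\widehat{\mathsf R}_\bullet(w)-\mathsf R_\bullet(w)$. Since $Lx/n\le C\Delta$, this proves (4) on $\mathcal W$. By Proposition B.3, moving $w$ to the net changes both $\mathsf R_\bullet$ and $\widehat{\mathsf R}_\bullet$ by at most $24B/n$. Hence (4) holds for all $w$. Applying it with $\gamma/3$ at $\tilde w$ and at an arbitrary $w$ gives (5). ∎

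Since (4) is uniform, it also applies to the output of an optimizer that stops at a local optimum. We now return to the VAE estimator, which is trained without resets.

**Corollary 3.2.** *Assume H1 and H2, and let $\gamma\in(0,1]$. In (a) and (b), take $\delta=1/(nN)$.*

*(a) For any family of encoders whose values $Q^y_\varphi$ are admissible, recurrent or not and of any dimension,*
$$\mathbb E\,\mathrm{KL}(P_{\mathcal D}\|P_{\hat\theta})\le(1+\gamma)\mathsf E_T+C\Delta(d_\theta,0)/\gamma.$$

*(b) Under H3, for every $\lambda\ge0$,*
$$\mathbb E\,\mathsf R_\lambda(\hat\theta,\hat\varphi)\le(1+\gamma)\mathsf E_T+C\Delta(d_*,\lambda)/\gamma.$$

*(c) Under H3 and H4, with probability at least $1-3\delta$,*
$$\mathsf R(\hat\theta,\hat\varphi)\le(1+\gamma)\mathsf E_T+C\Delta(d_*,kB)/\gamma.$$

Suppose that $\mathsf E_T=0$, and take $\lambda=\tau B$ in (b). An optimal schedule then uses on average $O(d_*\log(nNB\Lambda)/n)$ resets on an entire new sequence. Once $n$ is much larger than $d_*\log(nNB\Lambda)$, most sequences need no reset at all. At the other extreme, (c) with $\tau=k=N$ gives a remainder linear in $N$ with no mixing assumption of any kind.

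*Proof.* For (a), let $\mathcal Q$ be the family of all admissible laws, and note that $\mathrm{KL}(P_{\mathcal D}\|P_\theta)\le\mathsf R_{\mathcal Q}(\theta)$. In both (a) and (b) we have $\widehat{\mathsf R}_\bullet\le\widehat{\mathsf R}$. Fix $(\theta,\varphi)$. On the event of Theorem 3.1, inequality (4) with $\gamma/(1+\gamma)$ bounds the value of $\mathsf R_\bullet$ at the VAE estimator by
$$(1+\gamma)\widehat{\mathsf R}(\theta,\varphi)+C\Delta/\gamma.$$
By (1), $\mathbb E\,e^{-n\widehat{\mathsf R}(\theta,\varphi)}\le1$. The positive part of $\widehat{\mathsf R}(\theta,\varphi)$ thus has mean at most $\mathsf R(\theta,\varphi)+1/n$. The complementary event has probability at most $3/(nN)$, and $\mathsf R_\bullet\le9NB$ by (B.2). Taking expectations proves (a) and (b).

For (c), take $\lambda=CkB$ as in Proposition B.4. Then $\widehat{\mathsf R}_\lambda=\widehat{\mathsf R}$ on the event constructed in the proof of Theorem 3.1, and $0\le\mathsf R-\mathsf R_\lambda\le CB/n$. The result follows from (5). ∎

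The next result shows that the mixing time of the data must appear in the bound, and that (b) is false without resets. It is proved in Appendix C.

**Proposition 3.3.** *Let $\delta=1/(nN)$.*

*(a) Let $1\le\kappa\le N$, $1\le d\le nN/\kappa$ and $b\ge\log(4nN)$. There is a family of decoders indexed by $\Theta=\{-1,1\}^d$ such that H1 holds and every $P_\theta$ satisfies H2, with $B\le Cb$, $\Lambda=1$ and $\tau\le C\kappa\log(nN)$. Every estimator $\check\theta$ with values in $\Theta$ satisfies*
$$\max_\theta\mathbb E_\theta\,\mathrm{KL}(P_\theta\|P_{\check\theta})\ge\frac{d\kappa b}{100\,n}.$$

*(b) Let $1\le d\le n$. There are a single decoder $\theta$, a recurrent encoder with $d_\varphi=d$ and a finite set of i.i.d. data laws satisfying H1–H3, with $B\le C\log(nN)$ and $\tau=\Lambda=1$. Each law has $\mathsf E_T\le d/n$, but every estimator $\check\varphi$ satisfies*
$$\max_{P_{\mathcal D}}\mathbb E\,\mathsf R(\theta,\check\varphi)\ge\frac{dN}{512\,n}.$$

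In particular, without resets, the variational gap per observation of a recurrent encoder trained on one trajectory need not tend to zero.

### 3.4 Applications

**Kernels with poor Doeblin constants.** If $\sigma_-\le\zeta_\theta,m_\theta\le\sigma_+$, the first two bounds of H1 hold with $V=\log(\sigma_+/\sigma_-)$. The forgetting time guaranteed by these inequalities is $\sigma_+/\sigma_-$, and Theorem 3.1 pays only for its logarithm.

**Arbitrary finite-state models.** Let $\mathsf Y$ be finite with $|\mathsf Y|\ge2$. Let $\mathcal H_K$ be the set of observation laws of *all* hidden Markov models with $K$ states, including reducible and periodic ones. Parameterize them by their initial, transition and emission probabilities. Mix each of these distributions with the uniform one, with weight $\alpha=1/(nN)$.

This multiplies the probability of each path by at least $(1-\alpha)^{2N}\ge e^{-4/n}$. With uniform reference measures, H1 and the density bound of H2 hold with $V=W=\log\Lambda$ and $\Lambda=nNK|\mathsf Y|$. By (5), the maximum likelihood estimator $\tilde\theta$ over the modified models satisfies, for every data law and with probability at least $1-3\delta$,
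$$\mathrm{KL}(P_{\mathcal D}\|P_{\tilde\theta})\le(1+\gamma)\inf_{P\in\mathcal H_K}\mathrm{KL}(P_{\mathcal D}\|P)+\frac{C\tau K(K+|\mathsf Y|)}{\gamma n}\log^2\frac{nNK|\mathsf Y|}{\delta}.$$
For finite alphabets, this removes both the lower bound on the comparison models and the forgetting assumption on the data in Lehéricy (2021).

**Recurrent generators in finite precision.** The number of states enters $B$ only through $\log K$. A stochastic recurrent network with $b$ bits of memory and $D$ bits of weights is a hidden Markov model with $K=2^b|\mathsf Y|$ and $\Theta=\{-1,1\}^D$. After the same modification, its remainder is of order $\tau bD/n$ up to logarithms, whatever its dynamics.

**Gaussian models with neural networks.** Let $\mathsf X=\mathsf Y=\mathbb R^{d_x}$ and $\mu=\nu=\mathcal N(0,\mathrm{Id})$. Take $\zeta_\theta=1$ and put $P=d_x\log(1/\varepsilon)$. Fix $a\ge1$ and $\rho<1$, and assume the following.

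- The transition, emission and backward kernels are Gaussian, with covariance eigenvalues in $[1/a,a]$.
- The decoder means are bounded by $a(|x|+\sqrt P)$, and the encoder means by $\rho|x|+a\sqrt P$, where $|\partial|=0$.
- With the recurrence unrolled, the means are $\Lambda_0(|x|+\sqrt P)$-Lipschitz in the parameters, and the covariances are $\Lambda_0$-Lipschitz in operator norm, with $\Lambda_0\ge1$.
- Given some latent process, the $Y_t$ are independent Gaussian vectors with covariance at least $\mathrm{Id}/a$. Moreover $\mathbb E\exp(|Y_t|^2/(ad_x))\le2$.

Appendix D shows that H1–H3 hold with $B=O(P)$ and $\Lambda=O(\Lambda_0)$. Up to logarithms, the remainder is therefore
$$d_*\,d_x\,\tau/n.$$
This class may contain the transition mean $x\mapsto a\sqrt{d_x}\tanh(x_1)e_1$, whose kernels started from the two wells have an overlap exponentially small in $d_x$. When the decoder means are bounded by $a\sqrt P$ and the decoder covariances are the identity, Appendix D also gives the oracle inequality for the exact maximum likelihood estimator.

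## 4 Discussion

Three kinds of memory are present in variational learning of state space models, and they have different costs. The memory of the decoder is free: only the size of its log-densities matters. The memory of the encoder can destroy consistency, but a few resets repair it. The mixing time of the data has a linear cost for estimators that stay in the model. That lower bound does not cover mixtures over parameters such as those of Yang and Barron (1999).

Some questions remain. Our assumptions are pointwise, so they do not formally contain the integrated conditions of Gassiat and Le Corff (2023). The definition of $\tau$ is not tuned for slow polynomial mixing. We have not studied the computational cost of maximizing the ELBO or of choosing the resets. Finally, the analysis of online variational estimation by Chagneux et al. (2026) rests on geometric ergodicity of an extended chain, and it would be useful to know whether almost additivity can replace it.

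## Appendix A. A Bernstein inequality for almost additive functionals

Let $(\mathcal F_t)_{-1\le t\le T}$ be a filtration with $\mathcal F_{-1}$ trivial. For each interval $I=[a,b]\subset[0,T]$, let $F_I$ be integrable and $\mathcal F_b$-measurable, with mean $\bar F_I$. Put $F_\emptyset=0$ and $F=F_{[0,T]}$.

Let $L\ge1$. Let $\Xi\ge0$ be a random variable with $\mathbb E\,\Xi\le\delta/(n^2N)$, and put $\xi_t=\mathbb E[\Xi|\mathcal F_t]$. This variable only accounts for rare events; the idea of the proof is already visible when $\Xi=0$.

**Assumption A.**

1. $\mathbb E\,e^{-F_I}\le1$ for all $I$.
2. $|F_{\{t\}}|\le L(1+\Xi)$ for all $t$, and $|F_{I\cup J}-F_I-F_J|\le L(1+\Xi)$ for all adjacent $I,J$.
3. For all $t<u$, and for $h(z)=z$ and $h(z)=|z|$,
$$\big|\mathbb E[h(F_{(t,u]})|\mathcal F_t]-\mathbb E\,h(F_{(t,u]})\big|\le L(1+\xi_t).$$

**Theorem A.1.** *Under Assumption A, the event $\mathcal G=\{\max_t\xi_t\le1/(nN)\}$ has probability at least $1-\delta/n$. There is a random variable $Z$ such that $|F-\bar F-Z|\le16L/n$ on $\mathcal G$ and*
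$$\log\mathbb E\,e^{sZ}\le Cs^2L\,(\bar F+L/n)\qquad\text{for }|s|\le1/(CL).$$

*Proof.* The first claim is Doob's maximal inequality. Condition 1 gives $\bar F_I\ge0$ and $\mathbb E(F_I)_-\le1$, so $\mathbb E|F_I|\le\bar F_I+2$. Condition 2 gives
$$\bar F_{\{t\}}\le2L,\qquad|\bar F_{I\cup J}-\bar F_I-\bar F_J|\le2L.\tag{A.1}$$

*Step 1: the Doob martingale.* Let $M_t=\mathbb E[F|\mathcal F_t]-\bar F$. Cutting at $t$ and using conditions 2 and 3,
$$|M_t-(F_{[0,t]}-\bar F_{[0,t]})|\le4L+2L\xi_t.$$
An $\mathcal F_u$-measurable variable bounded by $L(1+\Xi)$ is also bounded by $L(1+\xi_u)$. Cutting $[0,u]$ at $t<u$ therefore gives
$$|M_u-M_t|\le|F_{(t,u]}|+\bar F_{(t,u]}+11L+3L(\xi_t+\xi_u).$$
With $D_t=M_t-M_{t-1}$, conditions 2 and 3 now yield
$$|D_t|\le14L+4L(\xi_{t-1}+\xi_t),\qquad\mathbb E\big[|M_u-M_t|\,\big|\,\mathcal F_t\big]\le2\bar F_{(t,u]}+14L+7L\xi_t.\tag{A.2}$$

*Step 2: truncation.* Clip $D_t$ to $[-14L,14L]$ and subtract its conditional mean given $\mathcal F_{t-1}$. The resulting martingale differences $D'_t$ satisfy
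$$|D'_t|\le28L,\qquad|D_t-D'_t|\le4L(3\xi_{t-1}+\xi_t).\tag{A.3}$$
Let $\sigma$ be the first time at which $\xi_t>1/(nN)$, with $\sigma=\infty$ on $\mathcal G$. Put $Z_t=\sum_{v\le t\wedge\sigma}D'_v$ and $Z=Z_T$. By (A.3), $|M_T-Z|\le16L/n$ on $\mathcal G$. Moreover,
$$\mathbb E\big[|Z_u-Z_t|\,\big|\,\mathcal F_t\big]\le2\bar F_{(t,u]}+37L.\tag{A.4}$$
Indeed, the left side vanishes on $\{\sigma\le t\}$. On $\{\sigma>t\}$, optional stopping bounds it by $\mathbb E[|\sum_{t<v\le u}D'_v|\,|\,\mathcal F_t]$. By (A.3), this exceeds the conditional expectation in (A.2) by at most $16LN\xi_t\le16L$.

*Step 3: blocks of bounded mean.* Partition $[0,T]$ from left to right, closing a block $I$ as soon as $\bar F_I\ge4L$. These blocks are deterministic. By (A.1), each has mean at most $8L$, and each final segment of a block has mean at most $10L$. If there are $k$ blocks, (A.1) also gives $\bar F\ge4L(k-1)-2L(k-1)$, so
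$$k\le1+\bar F/(2L).$$
The number of blocks thus depends on $\bar F$ and not on $N$.

Fix a block $(a,b]$ and put $L_1=57L$. By (A.4), $\mathbb E[|Z_b-Z_\rho|\,|\,\mathcal F_\rho]\le L_1$ for every stopping time $\rho$ with values in $[a,b]$. We now use the John–Nirenberg argument (see Garsia, 1973). By Doob's inequality, after $\rho$ the martingale moves by $2L_1$ or more within the block with conditional probability at most $1/2$. At the first time it does so, it has moved by less than $3L_1$. Iterating,
$$\mathbb P(|Z_b-Z_\rho|\ge3L_1j\,|\,\mathcal F_\rho)\le2^{-j},\qquad j\ge1.\tag{A.5}$$
Since $e^z\le1+z+z^2e^{|z|}$, it follows that $\mathbb E[e^{s(Z_b-Z_a)}|\mathcal F_a]\le e^{Cs^2L^2}$ for $|s|\le1/(CL)$. Conditioning block by block gives $\log\mathbb E\,e^{sZ}\le Cs^2L^2k$. This proves the theorem when $\bar F\ge L$.

*Step 4: small mean.* If $\bar F<L$, there is a single block. Let $\rho$ be the first time at which $|Z_t|\ge L$, and let $\rho=T$ if there is none. Then $|Z_\rho|\le29L$, and either $Z=Z_\rho$ or $|Z_\rho|\ge L$. Let $h(z)=\min(z^2,L|z|)$. By (A.5),
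$$\mathbb E[Z^2e^{|sZ|}]\le C\,\mathbb E Z_\rho^2\le C\,\mathbb E\,h(Z_\rho)\qquad\text{for }|s|\le1/(CL).$$
Let $G=\mathbb E[F|\mathcal F_{\rho\wedge\sigma}]=\bar F+M_{\rho\wedge\sigma}$. By (A.3), $\mathbb E|G-Z_\rho|\le\bar F+16L/n$.

The convex function $\psi(z)=e^{-z}-1+z$ satisfies $\psi(z)\ge\min(z^2,|z|)/e$. Jensen's inequality and condition 1 give
$$\mathbb E\,h(G)\le eL\,\mathbb E\,\psi(G)\le eL\,\mathbb E\,\psi(F)\le eL\bar F.$$
Since $h$ is $2L$-Lipschitz, $\mathbb E\,h(Z_\rho)\le CL(\bar F+L/n)$. We conclude with $\mathbb E\,e^{sZ}\le1+s^2\mathbb E[Z^2e^{|sZ|}]$. ∎

## Appendix B. Additional proofs

We work under the assumptions of Theorem 3.1. The function $A_I^w$ is given by (2) or (3), with $\lambda=0$ in the first case. Put
$$H_I(y)=\sum_{t\in I}\big(5B+W(y_t)\big).$$
We use two elementary inequalities:
$$|Q(h)-Q'(h)|^2\le\|Q-Q'\|_1\big(Q(h^2)+Q'(h^2)\big),\qquad\|Q-Q'\|_1\le2\,\mathbb E_Q\Big|\log\frac{\mathrm dQ}{\mathrm dQ'}\Big|.\tag{B.1}$$
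The first is Cauchy–Schwarz. The second follows from $1-z\le\log(1/z)$.

**Proposition B.1.** *For all $w$, all $y$ and all adjacent intervals $I,J$,*
$$|A_I^w(y)|\le H_I(y),\qquad|A^w_{I\cup J}(y)-A_I^w(y)-A_J^w(y)|\le3B+2\lambda.$$

*Proof.* All laws in (2) and (3) are admissible; for (3) this follows from H3. By H1,
$$|\log p_\theta(x_I,y_I)|\le\sum_{t\in I}\big(3V(x_t)+W(y_t)\big).$$
This gives the upper bound on $A_I^w$. For the lower bound, use $\mu^{\otimes I}$ in (2). In (3), use the empty schedule, for which $\mathrm{KL}(Q\|\mu^{\otimes I})\le2B|I|$.

Let $b$ be the last point of $I$. Then
$$\log p_\theta(x_{I\cup J},y_{I\cup J})-\log p_\theta(x_I,y_I)-\log p_\theta(x_J,y_J)=\log m_\theta(x_b,x_{b+1})-\log\zeta_\theta(x_{b+1}).$$
Under an admissible law, the mean of the right side lies in $[-3B,3B]$. Relative entropy with respect to a product measure is superadditive, and it is additive on products. Hence a law $Q$ with marginals $Q_I,Q_J$ satisfies
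$$\mathrm{ELBO}_{I\cup J}(Q)-3B\le\mathrm{ELBO}_I(Q_I)+\mathrm{ELBO}_J(Q_J)\le\mathrm{ELBO}_{I\cup J}(Q_I\otimes Q_J)+3B.$$
This settles the case of closed families.

For recurrent encoders, it remains to check that splitting and joining each require at most two more resets. Let $Q$ come from a schedule on $I\cup J$. Then $Q_J$ comes from the resets in $J$, together with a memory reset at $b+1$ to the value $s_{b+1}$. Similarly, $Q_I$ comes from the resets in $I$, together with a sampling reset at $b$ to the law of $X_b$.

Conversely, take schedules on $I$ and on $J$. Their union produces $Q_I\otimes Q_J$ once we add a sampling reset at $b$ to the terminal law of $Q_I$, and a memory reset at $b+1$ to the first memory used on $J$. ∎

**Proposition B.2.** *Let $\mathcal F_t=\sigma(Y_{0:t})$. The families $F_I^w=\log p_{\mathcal D}(Y_I)-A_I^w(Y)$ satisfy Assumption A with $L=C(\tau B+\lambda)$ and a variable $\Xi$ that does not depend on $w$.*

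*Proof.* Condition 1 follows from (1).

For disjoint sets of times $G,S$, write $j(G|S)=\log p_{\mathcal D}(Y_G|Y_S)$. Averaging the density bound of H2 and using the chain rule gives $j(G|S)\le\sum_{t\in G}W(Y_t)$. Since $\nu$ is a probability measure, $\mathbb P(j(G|S)<-z)\le e^{-z}$. Define
$$U_J=\sum_{t\in J}\big(5B+2W(Y_t)\big)+\big(\log p_{\mathcal D}(Y_J)\big)_-,\qquad U=\max_JU_J.$$
There are at most $N^2$ intervals, so
$$|F_J^w|\le U_J\le U,\qquad\|U\|_2\le7NB+\sqrt2N\le9NB.\tag{B.2}$$

Split each interval $J$ into its first $\min(\tau,|J|)$ points, called $G$, and the rest, called $J'$. For an interval $I$ that ends just before $J$, set
$$i(I,J')=\log\frac{p_{\mathcal D}(Y_{I\cup J'})}{p_{\mathcal D}(Y_I)\,p_{\mathcal D}(Y_{J'})}.$$
The joint law of $(Y_I,Y_{J'})$ and the product law differ by at most $\varepsilon$ on every event. Applying this to $\{i>1\}$ and $\{i<-1\}$ gives
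$$\mathbb P(|i(I,J')|>1)\le\frac{\varepsilon}{1-e^{-1}}+\frac{\varepsilon}{e-1}\le3\varepsilon.$$

Let $\mathcal O$ be the event on which the following hold for all $t$ and all such $I,J$:

- $W(Y_t)\le B$;
- $|i(I,J')|\le1$;
- $j(G|S)\ge-B$ for $S\in\{\emptyset,J',I\cup J'\}$.

Since $e^{-B}\le\varepsilon$, we have $\mathbb P(\mathcal O^c)\le CN^3\varepsilon$. Now
$$\log\frac{p_{\mathcal D}(Y_{I\cup J})}{p_{\mathcal D}(Y_I)\,p_{\mathcal D}(Y_J)}=i(I,J')+j(G|I\cup J')-j(G|J').$$
Together with Proposition B.1, this shows that the quantities
$$|F_G^w|,\qquad|F^w_{I\cup J}-F_I^w-F_J^w|,\qquad|F_J^w-F^w_{J'}|\tag{B.3}$$
are at most $C(\tau B+\lambda)$ on $\mathcal O$. The bound on the third follows from the first two by cutting $J$ into $G$ and $J'$. Outside $\mathcal O$, all three are at most $3U$.

For $J=(t,u]$, define
$$\Gamma_J=\int U_{J'}\,\mathrm d\big|\mathbb P(Y_{J'}\in\cdot\,|\mathcal F_t)-\mathbb P(Y_{J'}\in\cdot)\big|.$$
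This variable is $\mathcal F_t$-measurable. For both choices of $h$, it bounds $|\mathbb E[h(F^w_{J'})|\mathcal F_t]-\mathbb E\,h(F^w_{J'})|$. By Cauchy–Schwarz and $\beta(\tau)\le\varepsilon$, its mean is at most $2\|U\|_2\sqrt\varepsilon$. Set
$$\Xi=\frac1L\Big(3U\mathbf 1_{\mathcal O^c}+\sum_J\Gamma_J\Big).$$
Then $\mathbb E\,\Xi\le CBN^3\sqrt\varepsilon/L\le\delta/(n^2N)$ when the constant in $L$ is large enough. Condition 2 follows from the bounds on (B.3). Condition 3 follows by replacing $F_J^w$ with $F^w_{J'}$, using the last bound in (B.3), and then applying $\Gamma_J$. ∎

**Proposition B.3.** *If $\|w-w'\|\le\varrho=1/(n^2N^3B\Lambda)$, then $|A^w(y)-A^{w'}(y)|\le4H(y)/(nN)$.*

*Proof.* For closed families, H1 gives the bound $\Lambda\varrho H(y)$ directly.

For recurrent encoders, fix a schedule, including the values of its resets. Let $S$ be the set of times of its sampling resets and let $\eta_t$, $t\in S$, be their laws. We may assume that $\mathrm{KL}(\eta_t\|\mu)<\infty$. Let $Q$ and $Q'$ be the laws obtained with $\varphi$ and $\varphi'$. Then
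$$\mathrm{ELBO}(\theta,Q,y)=Q(h_w)-\sum_{t\in S}\mathrm{KL}(\eta_t\|\mu),\tag{B.4}$$
where
$$h_w(x)=\log p_\theta(x,y)-\sum_{t\notin S}\log q_\varphi(s_t,x_{t+1},x_t).$$
The last sum in (B.4) does not depend on $w$.

By H1 and H3, under any admissible law we have $\|h_w\|_2\le H(y)$ and $\|h_w-h_{w'}\|_2\le\Lambda\varrho H(y)$. By H3 and (B.1), $\|Q-Q'\|_1\le4NB\Lambda\varrho$. Using (B.1) again, the two values of the ELBO differ by at most
$$H(y)\big(\Lambda\varrho+\sqrt{8NB\Lambda\varrho}\big)\le\frac{4H(y)}{nN}.$$
Take the supremum over schedules. ∎

**Proposition B.4.** *Assume also H4, and let $\lambda=CkB$ with $C$ large enough. If $\max_tW(y_t)\le B$, then the empty schedule attains the supremum in (3) on $[0,T]$. Moreover, $0\le\mathsf R-\mathsf R_\lambda\le CB/n$.*

*Proof.* Let $\max_tW(y_t)\le B$. Write $h_w=\sum_th_t(x_t,x_{t+1})$, where $h_t$ collects the terms $\log g_\theta^{y_t}(x_t)$, $\log m_\theta(x_t,x_{t+1})$ and $-\log q_\varphi(s_t,x_{t+1},x_t)$ that are present, and $h_0$ also contains $\log\zeta_\theta(x_0)$. Under admissible laws, $\|h_t\|_2\le7B$.

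Remove one reset, at time $u$, from a schedule. If a term $-\mathrm{KL}(\eta_u\|\mu)$ disappears from (B.4), this can only increase the ELBO. The other terms fall into three groups.

- For $t\ge u+k$, the first part of H4 shows that $h_t$ changes by at most $\varepsilon_0(V(x_t)+V(x_{t+1}))$. By (B.1), the law of $X_{u+k:T}$ changes by at most $4NB\varepsilon_0=4/N^2$.
- For $t<u-k$, the function $h_t$ is unchanged. By the second part of H4, the law of $X_{0:u-k}$ changes by at most $\varepsilon_0$. It does not change at all if a sampling reset lies in $[u-k,u)$.
- At most $2k$ terms remain, and the mean of each changes by at most $14B$.

By (B.1), each mean in the first two groups changes by at most $CB/N$. If $k=N$, these two groups are empty. Removing a reset thus lowers the ELBO by at most $CkB=\lambda$, which proves the first claim.

For any $y$, the gain from resets is at most $2H(y)$. Hence
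$$0\le\mathsf R-\mathsf R_\lambda\le2\|H(Y)\|_2\sqrt{N\varepsilon}\le CB/n.\qquad∎$$

## Appendix C. Lower bounds

**Proof of Proposition 3.3(a).** Let $\mathsf X=\{0,\dots,d\}$ and $\alpha=\kappa/(4nN)$. Let $\pi(j)=\alpha$ for $j\ge1$, so that $\pi(0)\ge3/4$. The chain starts from $\pi$. At each step it is redrawn from $\pi$ with probability $1/\kappa$, and otherwise it stays where it is.

We observe $Y_t=(\tilde X_t,S_t)$, whose components are independent given $X_t$. The variable $\tilde X_t$ takes each value other than $X_t$ with probability $e^{-10b}$. Given $X_t=j$, the sign $S_t$ equals $z\in\{-1,1\}$ with probability proportional to $e^{b\theta_jz/2}$, where $\theta_0=0$.

All initial and transition probabilities are at least $e^{-b}$, and $\beta(j)\le e^{-j/\kappa}$. The assumptions therefore hold with uniform reference measures and $V=W=12b$.

In the sum over hidden paths that defines $p_\theta(y)$, consider a path that differs from $\tilde x$ at $l$ times. Its weight is at most $(e^{2b}\cdot2e^{-10b}\cdot e^b)^l$ times the weight of $\tilde x$. Since $(1+2de^{-7b})^N\le\exp(e^{-5b})$,
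$$\Big|\log\frac{p_\theta(Y)}{p_{\theta'}(Y)}-\frac b2\sum_t\big(\theta_{\tilde X_t}-\theta'_{\tilde X_t}\big)S_t\Big|\le e^{-5b}.$$
Replacing $\tilde X_t$ by $X_t$ changes the mean of the second term by at most $2bNde^{-10b}\le e^{-5b}$. Therefore
$$\mathrm{KL}(P_\theta\|P_{\theta'})\ge N\alpha b\tanh(b/2)\,\#\{j:\theta_j\ne\theta'_j\}-2e^{-5b}.$$

Draw $\theta$ uniformly. A state $j\ge1$ is visited by one of the $n$ hidden chains with probability at most $n\alpha(1+T/\kappa)\le1/2$. When it is not visited, $\theta_j$ is independent of the data. Every estimator thus makes at least $d/4$ errors on average. Since $\tanh(b/2)\ge1/3$, its average risk is at least
$$\frac{d\kappa b}{48n}-2e^{-5b}\ge\frac{d\kappa b}{100n}.\qquad∎$$

**Proof of Proposition 3.3(b).** Let $\mathsf X=\{-1,1\}$ and $\mathsf Y=\{0\}\cup(\{1,\dots,d\}\times\{-1,1\})$, with uniform reference measures. Let $\alpha=1/(2nN)$.

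The decoder has i.i.d. uniform states. Independently of the state, it emits each symbol $(j,z)$ with probability $\alpha/2$, and otherwise emits $0$. Its smoothing distribution is uniform. For $v\in\{-1,1\}^d$, the data law $P_v$ is i.i.d., with mass $\alpha$ on each $(j,v_j)$ and the remaining mass on $0$.

For $\varphi\in[-1,1]^d$, the encoder has memory in $[0,1]$ and is defined by
$$s_\star=0,\qquad u_\varphi(s,0)=s,\qquad u_\varphi(s,(j,z))=\frac{1-z\varphi_j}{2},\qquad q_\varphi(s,x,x')=1+\frac{sx'}2.$$
Then H1–H3 hold with $V=1$ and $W=\log(4nN)$. Under $P_v$, the encoder $\varphi=v$ keeps $s_t=0$ and is exact. Hence $\mathsf E_T\le Nd\alpha\log2\le d/n$.

For any $\varphi$, Pinsker's inequality gives $\mathsf R\ge\sum_t\mathbb E[s_t^2]/8$. The probability that $Y_{0:t}$ contains exactly one nonzero symbol, equal to $(j,v_j)$, is $(t+1)\alpha(1-d\alpha)^t\ge(t+1)\alpha/2$. Summing over $t$ and $j$,
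$$\mathsf R(\theta,\varphi)\ge\frac{N^2\alpha}{128}\sum_{j=1}^d(1-v_j\varphi_j)^2.$$
Draw $v$ uniformly. With probability at least $1/2$, the index $j$ does not occur in the training data. On that event $v_j$ is independent of the data, and the conditional mean of $(1-v_j\check\varphi_j)^2$ is at least $1$. The average risk is thus at least $dN^2\alpha/256=dN/(512n)$. ∎

## Appendix D. Checking assumptions

We consider the Gaussian models of Section 3.4. Constants $c,c_0,c_1$ depend only on $a$ and $\rho$.

**Assumptions H1–H3.** The log-density of $\mathcal N(f,\Sigma)$ with respect to $\mathcal N(0,\mathrm{Id})$ is
$$x'\mapsto\tfrac12\big(|x'|^2-(x'-f)^\top\Sigma^{-1}(x'-f)-\log\det\Sigma\big).$$
Bounding this expression and its derivatives in $(f,\Sigma)$ gives H1 and the pointwise conditions of H3, with
$$V(x)=c_0(P+|x|^2),\qquad W(y)=c_0(P+|y|^2),\qquad\Lambda=c\Lambda_0.$$

The conditional density of $Y_t$ given the other observations is a mixture of Gaussian densities, each at most $a^{d_x/2}e^{|y|^2/2}\le e^{W(y)}$. The exponential moment gives $\mathbb P(|Y_t|^2>2aP)\le\varepsilon$ and $\|W(Y_t)\|_2\le cP$.

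If $X'$ is drawn from a backward kernel given $X$, then $\|X'\|_{\mathrm L^4}\le\rho\|X\|_{\mathrm L^4}+c\sqrt P$. Consequently,
$$\|V(X')\|_2\le\tfrac12(1+\rho^2)\|V(X)\|_2+cP.$$
Both H2 and the admissibility condition of H3 thus hold with $B=c_1P$, for every large enough $c_1$.

**Exact likelihood.** Suppose that the decoder covariances are the identity and that the decoder means are bounded by $a\sqrt P$. Write $f_\theta$ for the transition mean, and let $\max_t|y_t|^2\le2aP$.

Under $\Pi_\theta^y$, consider the law of $X_t$ given all other states. Its density with respect to $\mathcal N(f_\theta(X_{t-1}),\mathrm{Id})$ is at most
$$\exp\big(cP+2a\sqrt P\,|X_{t+1}|\big),$$
with the conventions $f_\theta(X_{-1})=0$ and $X_{T+1}=0$. By the Gaussian tail bound, a law with density at most $e^z$ with respect to $\mathcal N(f,\mathrm{Id})$ satisfies $\mathbb E|X|^4\le C(|f|^2+d_x+z)^2$. Hence
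$$\big\||X_t|^2\big\|_2\le cP+\tfrac12\big\||X_{t+1}|^2\big\|_2.$$
By backward induction, $\Pi_\theta^y$ is admissible for every $\theta$ when $c_1$ is large enough.

Let $\mathcal Q$ be the family of all admissible laws. Outside one event of probability at most $N\varepsilon$, we then have $A^\theta(Y)=\log p_\theta(Y)$ for all $\theta$. The negative part of $\log(p_{\mathcal D}/p_\theta)(Y)$ has second moment at most $2$. With (B.2), this gives
$$0\le\mathsf R_{\mathcal Q}(\theta)-\mathrm{KL}(P_{\mathcal D}\|P_\theta)\le(9NB+\sqrt2)\sqrt{N\varepsilon}\le CB/n.$$
By (5), the maximum likelihood estimator $\tilde\theta$ satisfies, with probability at least $1-4\delta$,
$$\mathrm{KL}(P_{\mathcal D}\|P_{\tilde\theta})\le(1+\gamma)\inf_\theta\mathrm{KL}(P_{\mathcal D}\|P_\theta)+C\Delta(d_\theta,0)/\gamma.$$
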